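# The Exact Price of Forecast Drift for User Traffic Consumption in Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed advertising, a publisher wants to fulfil its contracts with as few user visits as possible. Zhang et al. (2017) gave a flow based policy for this problem. They showed that a relative forecast error of at most $\delta$ on each user type costs the policy a factor of at most $K=\frac{1+\delta}{1-\delta}$, up to lower-order terms.

We determine how far this factor can be lowered on high-volume instances. If the error may drift over time within the same band, the optimal competitive ratio is exactly
$$\rho(K)=\frac{K^2e^{1/K-1}-1}{K-1}.$$
The lower bound holds for randomized policies, even if they are told the current distribution. One policy attains it for every $\delta$, without knowing $\delta$. If the error is constant in time, learning brings the ratio down to $1$. However, every policy that achieves this has ratio strictly above $\rho(K)$, and at least $K-O(\sqrt K)$, when the distribution may change just once.

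## 1 Introduction

Guaranteed display advertising is sold before the traffic exists. Each contract promises a number of exposures to users of specified types, and the publisher plans its deliveries from a forecast. Traffic that the contracts do not consume can be sold elsewhere. Zhang et al. (2017) therefore proposed minimizing the expected number of visits that pass before all contracts are fulfilled.

Their policy computes one maximum flow from the forecast and follows it. It is near optimal when the forecast is exact and the volume is high. Their Theorem 3 bounds its loss by $K=(1+\delta)/(1-\delta)$, up to lower-order terms, when each forecast probability has relative error at most $\delta$. That theorem is stated for an error that is constant in time, but the same bound holds if the error drifts (Remark 3). This raises two questions:

- What is the smallest factor that any policy can guarantee against drift?
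- A constant error can be learned from the first users. Can a policy learn it and keep the best guarantee against drift?

### Contributions

All ratios below are limits as the volume grows, in the sense defined in Section 2.

*Lower bound.* For every $d$, we construct instances in which the distribution changes $d-1$ times and no policy beats an explicit ratio $\rho_d(K)$ (Theorem 1). One change already forces $\rho_2(K)=1+(K-1)/4$, and $\rho_d(K)\to\rho(K)$ as $d\to\infty$.

*A matching delivery policy.* Recomputing the flow for the remaining demand and serving in proportion to it achieves $\rho(K)$ (Theorem 2). This policy has the following properties.

**(i)** It is optimal for all $\delta$ at once, including $\delta=0$, where its ratio is $1$.

**(ii)** Its overhead $\rho(K)-1$ lies between $(K-1)/e$ and $(K-1)/2$. The previous bound on the overhead was $K-1$.

**(iii)** It needs a large total volume, but individual contracts may be as small as one exposure.

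*Robustness versus learning.* A standard sampling argument gives ratio $1$ against constant errors (Proposition 2). Every policy with that guarantee has ratio at least
$$\rho^*(K)=1+(K+1)\frac{\sqrt K-1}{\sqrt K+1}>\rho(K)$$
against a single change (Theorem 3). So the answer to the second question is no.

### Related Works

The closest work is Zhang et al. (2017), from which we take the objective, the error band and the flow network. We know of no earlier improvement of their factor under drift, and of no matching lower bound.

The ingredients of our policy are known. Vee, Vassilvitskii and Shanmugasundaram (2010) turn an allocation computed from a forecast into serving probabilities. Chen et al. (2012) re-optimize such plans periodically, and bound the under-delivery of a contract under a constant forecast error. We show that replanning is exactly optimal for traffic consumption, with competing contracts and errors that vary over types and time.

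Other work on unreliable forecasts maximizes the value of an allocation. Mahdian, Nazerzadeh and Saberi (2007) use untrusted estimates. Esfandiari, Korula and Mirrokni (2015) add adversarial traffic spikes to a forecast. For known i.i.d. arrivals, Dütting, Feldman and Molina (2026) determine the optimal ratio for matching size. Such guarantees do not control the time at which the last contract finishes. Albers and Schmidt (2001) study that time for identical machines with unexpected breakdowns, where jobs have no eligibility constraints.

Revealing a random nested sequence of sets is a classical lower bound device (Karp, Vazirani and Vazirani 1990; Azar, Naor and Rom 1995). In our setting every type must keep arriving at a rate within the band, which calls for a different graph. Learning from an initial sample goes back at least to Devanur and Hayes (2009). Mirrokni, Oveis Gharan and Zadimoghaddam (2012) prove a conflict between stochastic and adversarial guarantees for budgeted allocation, in the same spirit as Theorem 3.

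## 2 Consumption Minimization Model with Drift

A bipartite graph $G$ joins $m$ campaigns to $n$ user types. Campaign $i$ has at least one neighbor and demands $W_i\ge1$ exposures. Let $M=\sum_iW_i$. We write $\Gamma(S)$ for the neighbors of a set $S$, and $f(S)=\sum_{i\in S}f_i$ for any vector $f$.

The publisher knows $G$, $W$ and a forecast distribution $\hat p$ with positive entries. Users are independent, and user $t$ has a type drawn from $p^t$, where
$$(1-\delta)p^t_j\le \hat p_j\le(1+\delta)p^t_j\qquad\text{for all }j,t.$$
The sequence $(p^t)$ is fixed in advance and hidden. We call it a *$\delta$-drift*. A *change* is an index $t$ with $p^{t+1}\ne p^t$. Drifts with no changes form the model of Zhang et al. As in their model, some types may be targeted by no campaign.

A policy irrevocably shows each user at most one ad, from an unfinished neighboring campaign. We write $\pi$ both for the policy and for the number of users seen when it fulfils the last contract. $OPT$ is the least $t$ such that the first $t$ users can fulfil all contracts in hindsight.

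The *volume* of an instance is $V=M\hat p_{\min}/\ln(2n)$. The *asymptotic ratio* of $\pi$ against a class of drifts is
$$\lim_{v\to\infty}\ \sup\Big\{\frac{\mathbb E\pi}{\mathbb E\,OPT}: V\ge v,\ (p^t)\text{ in the class}\Big\}.$$
The regime $M\hat p_{\min}=\Omega(n^\varepsilon)$, $n\to\infty$, considered by Zhang et al. has $V\to\infty$.

Put $\kappa=1/K$ and $\beta=1-\kappa$. Then
$$\rho(K)=1+\frac{e^{-\beta}-\kappa}{\kappa\beta}=1+(K-1)\int_0^1(1-u)e^{-\beta u}\,du. \tag{1}$$
The last form defines $\rho(1)=1$. The integral decreases from $1/2$ to $1/e$ as $\beta$ goes from $0$ to $1$.

For a demand vector $R$ and a positive supply vector $f$, let
$$Z_f(R)=\max_{S\neq\emptyset}\frac{R(S)}{f(\Gamma(S))}.$$
By the max-flow min-cut theorem, this is the least $Z$ for which some $x\ge0$ on the edges of $G$ satisfies
$$\sum_jx_{ij}=R_i,\qquad \sum_ix_{ij}\le Zf_j. \tag{2}$$
The quantity $Z_{flow}$ of Zhang et al. is $Z_{\hat p}(W)$, and it is at least $M$.

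Their policy is essentially the following *quota policy* for $f$. Compute an integral flow for $W$ with capacities $\lceil Z_f(W)f_j\rceil$, and deliver it. All contracts are fulfilled once every type has arrived as often as its capacity.

## 3 Theoretical Analysis

### 3.1 Lower Bound for Online User Traffic Consumption

Both of our lower bounds use the following way of building a drift, for $0<\delta<1$. Give each targeted type a *mass* $b_j>0$, and let $\lambda=\delta/(2\sum_jb_j)$. Its forecast is $(1-\delta)\lambda b_j$. At any time the type is either *fast*, with probability $\lambda b_j$, or *slow*, with probability $\kappa\lambda b_j$. These are the two ends of its band.

One untargeted type takes the remaining probability. Its true and forecast probabilities both lie in $[1-\delta/2,1]$, so it also respects the band.

**Fact 1.** *Suppose each targeted type is assigned to one of its neighbors, called its owner. Suppose that, for every campaign $i$, the expected number of users among the first $t$ whose type is owned by $i$ is at least $W_i$. Then $\mathbb E\,OPT\le t+2m\sqrt t/\hat p_{\min}$.*

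*Proof.* Give every user to the owner of its type. Each campaign's count has variance at most $t$, so its expected shortfall at time $t$ is at most $\sqrt t$. Each later user has a type owned by that campaign with probability at least $\hat p_{\min}/2$. Sum the expected waiting times over the campaigns. ∎

**Fact 2.** *Let $X$ be the number of exposures that campaign $i$ receives from the first $t$ users. If each later user is eligible for $i$ with probability $\mu$, then*
$$\mathbb E\pi\ge t\Pr(X<W_i)+(W_i-\mathbb EX)/\mu.$$

*Proof.* If $X<W_i$, the policy runs past time $t$ and must wait for $W_i-X$ more eligible users. ∎

**Theorem 1.** *Let $0<\delta<1$ and $d\ge2$. Against $\delta$-drifts with at most $d-1$ changes, every randomized policy has asymptotic ratio at least*
$$\rho_d(K)=1+\frac{(1-\beta/d)^d-\kappa}{\kappa\beta}.$$
*This holds even if the policy is told $p^t$ before user $t$ arrives. Hence against all $\delta$-drifts the asymptotic ratio is at least $\rho(K)$.*

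*Proof.* Let $h_k=(1-\beta/d)^{d-k}$ for $0\le k\le d$, and let $w=dh_0$. Since $d(h_k-h_{k-1})=\beta h_k$, we have
$$dh_k-\beta\sum_{l=1}^kh_l=w\qquad(1\le k\le d). \tag{3}$$

*The graph.* Fix $N\ge2$. The campaigns are the strings $x\in[N]^{d-1}$. Each demands $W_0=\lfloor\lambda\Lambda w\rfloor$ exposures, where $\Lambda$ is an integer that tends to infinity.

For $1\le k\le d$, there is one *level-$k$* type for each suffix $(x_k,\dots,x_{d-1})$. It is adjacent to all campaigns with that suffix. Thus level-$1$ types are private, and the single level-$d$ type is adjacent to every campaign. Level-$1$ types have mass $h_1$, and level-$k$ types have mass $h_k-h_{k-1}$ for $k\geq2$. Each campaign has one neighbor of each level, and its neighbors of levels $1,\dots,k$ have total mass $h_k$.

*The drift.* Choose a campaign $z$ uniformly at random, and put
$$S_k=\{x:x_i=z_i\text{ for all }i<k\}.$$
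Then $S_1\supset\dots\supset S_d=\{z\}$ and $|S_k|=N^{d-k}$. Every level-$k$ type has exactly one neighbor in $S_k$, which we take as its owner.

Phases $1,\dots,d-1$ have $\Lambda$ users each, and phase $d$ lasts forever. In phase $k$, a type is slow if its level is at most $k$ and it has a neighbor in $S_k$. All other targeted types are fast.

*Offline consumption.* Fix $z$. Let $x$ be a campaign, and let $k$ be the largest index with $x\in S_k$. Then $x$ owns exactly its neighbors of levels $1,\dots,k$.

Consider its level-$i$ neighbor, where $i\le k$. For $l\ge i$ we have $S_l\subseteq S_i$, so the only possible neighbor of this type in $S_l$ is $x$. The type is therefore slow exactly in phases $i,\dots,k$. It follows that the slow mass owned by $x$ is $h_l$ in each phase $l\le k$, and zero afterwards.

Among the first $d\Lambda$ users, the expected number whose type is owned by $x$ is thus
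$$\lambda\Lambda\Big(dh_k-\beta\sum_{l\le k}h_l\Big)=\lambda\Lambda w,$$
by (3). Fact 1 gives $\mathbb E\,OPT\le d\Lambda+O(\sqrt\Lambda)$ for every $z$.

*Online consumption.* Fix $k<d$. The distributions in phases $1,\dots,k$ depend only on $z_1,\dots,z_{k-1}$. Given these coordinates, $z$ is uniform in $S_k$ and independent of all deliveries up to the end of phase $k$. So in phase $k$, the expected number of exposures of $z$ is a $1/|S_k|$ fraction of the expected number given to $S_k$.

The neighbors of $S_k$ of level at most $k$ are slow and have total mass $h_k|S_k|$. There are $N^{d-i}\le|S_k|/N$ types of each level $i>k$, so these types have total mass at most $|S_k|/N$. Let $X$ count the exposures of $z$ in the first $d-1$ phases. Then
$$\mathbb EX\le\lambda\Lambda\sum_{k=1}^{d-1}\Big(\kappa h_k+\frac1N\Big).$$

The expected number of users eligible for $z$ in those phases is $\lambda\Lambda\sum_{k<d}(1-\beta h_k)$. By (3) with $k=d$, this equals $\lambda\Lambda(w-\kappa)$. Chebyshev's inequality then gives $\Pr(X<W_0)\to1$.

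In phase $d$, all neighbors of $z$ are slow, so a user is eligible for $z$ with probability $\kappa\lambda$. Apply Fact 2 for each $z$ and average. Using $h_d=1$, we get
$$\frac{\mathbb E\pi}{\Lambda}\ge d+\frac1\kappa\Big(w-\kappa\sum_{k=1}^dh_k\Big)-\frac{dK}N-o(1).$$
By (3), $\sum_{k=1}^dh_k=(d-w)/\beta$, so the bracket equals $d(h_0-\kappa)/\beta$. Hence some fixed $z$ has
$$\mathbb E\pi\ge d\Lambda\big(\rho_d(K)-K/N-o(1)\big).$$

The graph and the forecast do not depend on $\Lambda$, so $V\to\infty$ with $\Lambda$. Letting $\Lambda\to\infty$ and then $N\to\infty$ proves the bound. Finally, $\rho_d(K)\to\rho(K)$ by (1). ∎

### 3.2 Delivery Policy Design

The policy works in rounds. It keeps a fractional *ledger* $R$ of the demand that is not yet scheduled. After each round, it divides that round's supply among the campaigns in proportion to an optimal flow for $R$. Random rounding turns these amounts into whole exposures, which wait in one queue per type.

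> **Algorithm 1: Replanning Delivery Policy**
>
> *Input:* $G$, $W$, $\hat p$.
>
> *Offline part.* Set $J=\max\{2,\lfloor V^{1/4}\rfloor\}$, $\Delta=\lceil Z_{\hat p}(W)/J\rceil$ and $R=W$. All queues are empty.
>
> *Online part.* Repeat the following for at most $J^2$ rounds of $\Delta$ users, stopping when all contracts are fulfilled.
>
> 1. Show each user of type $j$ the first exposure in queue $j$, if there is one. Let $s_j$ be the number of users of type $j$ in the round. If $R=0$, skip steps 2–4.
> 2. Compute $Z=Z_{\hat p}(R)$ and, by a fixed rule, a flow $x$ satisfying (2) with $f=\hat p$. Set $y_{ij}=x_{ij}s_j/(Z\hat p_j)$. For each $i$ with $\sum_jy_{ij}>R_i$, scale its entries down so that they sum to $R_i$.
> 3. Each exposure of campaign $i$ that has never been queued independently picks at most one queue to join. It picks queue $j$ with probability $y_{ij}/R_i$.
> 4. Set $R_i\leftarrow R_i-\sum_jy_{ij}$.
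>
> *Fallback.* If contracts remain after $J^2$ rounds, run the quota policy for $\hat p$ on the undelivered demand.

The main step is a deterministic bound on the ledger. In this proposition, $\kappa$ is any number in $(0,1)$, and $\beta=1-\kappa$.

**Proposition 1.** *Let $q$ be a positive multiple of $\hat p$. Suppose the supplies in rounds $k=0,1,\dots$ satisfy $\kappa q_j\le s^k_j\le q_j$. Suppose also that, for an integer $T\geq1$,*
$$W(S)\le\sum_{k<T}s^k(\Gamma(S))\quad\text{for every set }S\text{ of campaigns}. \tag{4}$$
*Then repeating steps 2 and 4 brings the ledger to zero within*
$$\min\Big\{\big\lceil Z_q(W)/\kappa\big\rceil,\ \rho(1/\kappa)\,T+\frac1{2\kappa}+1\Big\}$$
*rounds.*

*Proof.* Let $R^k$ be the ledger before round $k$, and let $L_k=Z_q(R^k)$. The denominator $Z\hat p_j$ in step 2 equals $L_kq_j$. Before scaling, campaign $i$ is therefore credited at least $\kappa R^k_i/L_k$. So while $L_k>0$,
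$$R^{k+1}_i\le(1-\kappa/L_k)^+R^k_i,\qquad L_{k+1}\le(L_k-\kappa)^+. \tag{5}$$
This proves the first bound. For the second we may assume $L_T>0$. Then $L_k>\kappa$ for all $k<T$.

*Supply lost to a bottleneck set.* Fix $k\le T$, and let $S$ attain the maximum that defines $L_k$. We may take $R^k_i>0$ for all $i\in S$, so no campaign of $S$ has been scaled before round $k$. Write $Q=q(\Gamma(S))$.

In a round $l<k$, let $\theta_j=\sum_{i\in S}x_{ij}/(L_lq_j)\in[0,1]$ be the share of type $j$ credited to $S$. Then $\sum_j\theta_jq_j=R^l(S)/L_l$. The supply of $\Gamma(S)$ that is not credited to $S$ in this round is
$$\sum_{j\in\Gamma(S)}(1-\theta_j)s^l_j\le\sum_{j\in\Gamma(S)}(1-\theta_j)q_j=Q-\frac{R^l(S)}{L_l}.$$
By (4), $R^k(S)$ is at most the sum of these losses plus the supply of $\Gamma(S)$ in rounds $k,\dots,T-1$. The latter is at most $(T-k)Q$. Therefore
$$R^k(S)\le TQ-\sum_{l<k}\frac{R^l(S)}{L_l}. \tag{6}$$

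*Eliminating the set.* Put $P_k=\prod_{l<k}(1-\kappa/L_l)$. By (5), $R^l(S)\ge R^k(S)P_l/P_k$ for $l<k$. Also $P_l/L_l=(P_l-P_{l+1})/\kappa$, so the sum in (6) is at least $R^k(S)(1-P_k)/(\kappa P_k)$. Since $R^k(S)=L_kQ$, we obtain
$$L_k\le\frac{T\kappa P_k}{1-\beta P_k}\qquad(0\le k\le T). \tag{7}$$

*Solving the recursion.* Let $g_k=1-\beta P_k$, so that $g_0=\kappa$. For $k<T$, inequality (7) gives
$$g_{k+1}-g_k=\frac{\beta\kappa P_k}{L_k}\ge\frac\beta T\,g_k.$$
Hence $g_T\ge\kappa(1+\beta/T)^T$. Using (7) once more,
$$L_T\le\frac T\beta\Big(\frac\kappa{g_T}-\kappa\Big)\le\frac T\beta\Big((1+\beta/T)^{-T}-\kappa\Big)\le T\,\frac{e^{-\beta}-\kappa}{\beta}+\frac12.$$
The last step uses $(1+\beta/T)^{-T}\le e^{-\beta+\beta^2/(2T)}\le e^{-\beta}+\beta^2/(2T)$.

By (5), at most $\lceil L_T/\kappa\rceil$ further rounds empty the ledger. Formula (1) completes the proof. ∎

At high volume, sampling noise and rounding add only lower-order terms. The supplemental material proves this and obtains the following theorem.

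**Theorem 2.** *For every fixed $0\le\delta<1$, every instance of sufficiently large volume $V$, and every $\delta$-drift, Algorithm 1 satisfies*
$$\mathbb E\pi\le\big(\rho(K)+O(V^{-1/4})\big)\,\mathbb E\,OPT.$$
*The volume threshold and the implied constant depend only on $\delta$. With Theorem 1, this shows that the optimal asymptotic ratio against $\delta$-drifts is exactly $\rho(K)$.*

**Remark 1.** Algorithm 1 does not use $\delta$. Its guarantee is therefore governed by the error that actually occurs.

**Remark 2.** Since $\rho_2(K)-1=(K-1)/4$, formula (1) shows that a single change forces at least half of the overhead caused by unrestricted drift.

### 3.3 Robustness versus Learning

When the distribution never changes, the factor $K$ can be removed altogether. The proof is a standard sampling argument, given in the supplemental material.

**Proposition 2.** *There is a policy whose asymptotic ratio against $\delta$-drifts with no changes is $1$, for every $0\le\delta<1$.*

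One might hope to combine this policy with Algorithm 1 by switching when a change is detected. Two campaigns suffice to rule this out.

**Theorem 3.** *Let $0<\delta<1$. Suppose a randomized policy has asymptotic ratio $1$ against $\delta$-drifts with no changes. Then its asymptotic ratio against $\delta$-drifts with one change is at least*
$$\rho^*(K)=1+(K+1)\frac{\sqrt K-1}{\sqrt K+1}.$$
*Moreover, $\rho^*(K)>\rho(K)$, and $\rho^*(K)=K-2\sqrt K+O(1)$ as $K\to\infty$.*

*Proof.* Put $\tau=1/(1+\sqrt\kappa)$ and
$$w=\tau+\kappa(1-\tau)=1-\sqrt\kappa+\kappa<1.$$
Fix $\alpha\in(\sqrt\kappa\,w,1)$. Choose $\gamma>0$ so small that
$$\zeta=\frac{\sqrt\kappa}{\kappa+\gamma(1-\alpha)}\quad\text{satisfies}\quad\alpha\zeta\ge w.$$

There are two campaigns, $a$ and $a'$, with demands $W_a=\lfloor\lambda\Lambda\gamma w\rfloor$ and $W_{a'}=\lfloor\lambda\Lambda\sqrt\kappa\rfloor$. There are three targeted types:

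- $u$ has mass $\gamma\alpha$ and is private to $a$.
- $v$ has mass $\gamma(1-\alpha)$ and is shared.
- $u'$ has mass $1$ and is private to $a'$.

*No change.* Suppose $u$ and $v$ are always fast and $u'$ is always slow. Let $a$ own $u$, and let $a'$ own $v$ and $u'$. Fact 1 gives $\mathbb E\,OPT\le\zeta\Lambda+o(\Lambda)$. By assumption, $\mathbb E\pi\le\zeta\Lambda+o(\Lambda)$ as well.

By Wald's identity, the expected number of users of type $v$ or $u'$ seen before the policy stops is
$$\lambda\big(\kappa+\gamma(1-\alpha)\big)\,\mathbb E\pi\le W_{a'}+o(\Lambda).$$
Exactly $W_{a'}$ of them go to $a'$. So in expectation only $o(\Lambda)$ users of type $v$ go to $a$.

*One change.* Now keep the same distribution for the first $\lfloor\tau\Lambda\rfloor$ users. After that, make $u$ and $v$ slow and $u'$ fast. Let $a$ own $u$ and $v$, and let $a'$ own $u'$. Since $\tau+\kappa(1-\tau)=w$ and $\kappa\tau+1-\tau=\sqrt\kappa$, Fact 1 gives $\mathbb E\,OPT\le\Lambda+o(\Lambda)$.

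Until the change, the policy behaves as in the first scenario. The number $X$ of exposures that $a$ receives by then therefore satisfies $\mathbb EX\le\lambda\Lambda\gamma\alpha\tau+o(\Lambda)$. Also $\Pr(X<W_a)\to1$. Indeed, the expected number of users eligible for $a$ by then is at most $\lambda\Lambda\gamma\tau$, and $\tau<w$.

Fact 2 with $\mu=\kappa\lambda\gamma$ yields
$$\frac{\mathbb E\pi}\Lambda\ge\tau+\frac{w-\alpha\tau}\kappa-o(1)=1+K\tau(1-\alpha)-o(1).$$
Let $\alpha$ decrease to $\sqrt\kappa\,w$. Since $1-\sqrt\kappa\,w=(1-\sqrt\kappa)(1+\kappa)$, the bound tends to $\rho^*(K)$.

Finally,
$$\rho^*(K)-1=(K-1)\frac{K+1}{(\sqrt K+1)^2}>\frac{K-1}2\ge\rho(K)-1.$$
The expansion for large $K$ follows directly from the formula. ∎

## 4 Numerical Comparison

The table evaluates the formulas above. No simulation is involved.

| $\delta$ | Lower bound with one change, $\rho_2$ | Optimum under drift, $\rho$ | Lower bound for policies optimal on constant errors, $\rho^*$ | Previous guarantee, $K$ |
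|---|---|---|---|---|
| 0.2 | 1.125 | **1.224** | 1.253 | 1.5 |
| 0.5 | 1.500 | **1.810** | 2.072 | 3 |
| 0.9 | 5.500 | **7.721** | 13.536 | 19 |

## 5 Conclusions and Future Works

At high volume, the robustness factor $K$ of Zhang et al. can be lowered to $\rho(K)$ against drifting errors, and no further. Against constant errors it can be lowered to $1$, but only by a policy that is suboptimal after one change.

Three questions remain. For a fixed number $d-1\ge1$ of changes, we have shown only that the optimal ratio lies between $\rho_d(K)$ and $\rho(K)$. We do not claim that $\rho^*(K)$ is tight. Finally, our instances approach $\rho(K)$ only as the graph grows, so the optimal ratio for a given number of types is still open.

## Supplemental Material

### A Omitted Proofs

Throughout, $\delta$ is fixed, $V$ is large in terms of $\delta$, and implied constants depend only on $\delta$. Write $Z=Z_{\hat p}(W)$ and $\eta=1/J$. Since $Z\ge M$ and $J^4\le V$, we have
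$$Z/J\le\Delta\le2Z/J,\qquad \eta^2\Delta\hat p_j\ge J\ln(2n)\quad\text{for all }j. \tag{8}$$

We use two forms of the Chernoff bound. Let $X$ be a sum of independent Bernoulli variables with mean $\mu\le\bar\mu$. Then
$$\Pr(|X-\mu|>\eta\mu)\le2e^{-\eta^2\mu/3},\qquad \Pr(X>\mu+\eta\bar\mu)\le e^{-\eta^2\bar\mu/3}.$$

The fallback needs at most $\lceil Z\hat p_j\rceil$ users of each type $j$. Given any past, its expected duration is therefore at most
$$\sum_j\frac{(1+\delta)\lceil Z\hat p_j\rceil}{\hat p_j}\le4nZ. \tag{9}$$

**Proof of Theorem 2.** Put
$$q_j=\frac{(1+\eta)\Delta\hat p_j}{1-\delta},\qquad \kappa'=\kappa\,\frac{1-\eta}{1+\eta}\ge\frac\kappa2,\qquad H=\lceil3KJ\rceil\le J^2.$$
Let $Y^k_j$ be the number of exposures that join queue $j$ after round $k$. Call a run *good* if, in each of the first $H$ rounds and for every type $j$,
$$\kappa'q_j\le s^k_j\le q_j\qquad\text{and}\qquad Y^k_j\le s^k_j+\eta q_j.$$
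We take the sequence of users to continue after the policy stops.

*Most runs are good.* The mean of $s^k_j$ lies between $\Delta\hat p_j/(1+\delta)$ and $\Delta\hat p_j/(1-\delta)$. By (8), the first condition fails for a given pair $(j,k)$ with probability at most $2(2n)^{-J/6}$.

Now condition on the users. The ledger is then deterministic, and different exposures make independent choices. By induction, an exposure of campaign $i$ is still unqueued before round $k$ with probability $R^k_i/W_i$. It therefore joins queue $j$ after that round with probability $y_{ij}/W_i$.

So $Y^k_j$ is a sum of independent Bernoulli variables with mean $\sum_iy_{ij}\le s^k_j$. When $s_j^k\le q_j$, the second condition fails with probability at most $(2n)^{-J/3}$. Altogether,
$$\Pr(\text{not good})\le3Hn(2n)^{-J/6}. \tag{10}$$

*Consumption on a good run.* By (8), $L_0=Z_q(W)$ lies in $[(1-\delta)J/4,\,J]$. Let $T=\lceil OPT/\Delta\rceil$. By Hall's theorem, $T$ is the least integer that satisfies (4). The bounds on the supplies give $L_0\le T\le\lceil L_0/\kappa'\rceil\le H$.

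Apply Proposition 1 with $\kappa'$. The ledger empties after $F$ rounds, where
$$F\le2KJ+1\qquad\text{and}\qquad F\le\rho(1/\kappa')T+O(1).$$
The first bound shows that only rounds among the first $H$ are involved. Once the ledger is empty, every exposure has been queued.

Round $k$ changes the length $B$ of queue $j$ to $\max\{Y^k_j,\ B-s^k_j+Y^k_j\}$. By induction, its length after $r$ rounds is at most $(1+r\eta)q_j$. After $F$ rounds it is thus at most $(2K+2)q_j$.

Each further round empties the queue or removes at least $\kappa'q_j$ exposures from it. All queues therefore empty in $O(1)$ more rounds, still within the first $H$. By (1), $\rho(1/\kappa')=\rho(K)+O(\eta)$. Hence on a good run,
$$\pi\le\big(\rho(K)+O(\eta)\big)OPT+O(\Delta).$$

*Expectations.* Goodness is determined before the fallback starts. By (9) and (10), the other runs contribute at most
$$3Hn(2n)^{-J/6}\,(J^2\Delta+4nZ)=O(Z/J)$$
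to $\mathbb E\pi$, uniformly in $n$. On a good run, $OPT\ge(L_0-1)\Delta=\Omega(Z)$, so $\mathbb E\,OPT=\Omega(Z)$. Dividing gives the ratio $\rho(K)+O(1/J)$. ∎

**Remark 3.** The same estimates show that the quota policy for $\hat p$ has asymptotic ratio at most $K$ under drift. When the supply bounds hold in the first $H$ rounds, it meets its quotas $\lceil L_0q_j\rceil$ within $L_0/\kappa'+O(1)$ rounds, while $T\ge L_0$. The other runs are handled by (9) and (10).

**Proof of Proposition 2.** Let $p$ be the true distribution and $Z^*=Z_p(W)$. Then $(1-\delta)Z\le Z^*\le(1+\delta)Z$. Theorem 1 of Zhang et al. (2017) states that $\mathbb E\,OPT\ge Z^*$ for i.i.d. arrivals.

The policy observes $\Delta$ users and forms their empirical distribution $\tilde p$. It then runs the quota policy for $\tilde p$. It switches to the fallback if $\tilde p$ has a zero entry, or if contracts remain after $J^2\Delta$ users.

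By (8), we have $|\tilde p_j-p_j|\le\eta p_j$ for all $j$, except with probability $2n(2n)^{-J/6}$. Note also that $Z^*p_j\ge J^4\ln(2n)/2$. When the estimates are accurate, the quota of type $j$ is therefore at most
$$\frac{1+\eta}{1-\eta}Z^*p_j+1\le(1+3\eta)Z^*p_j.$$
By the Chernoff bound, the next $\lceil(1+5\eta)Z^*\rceil$ users meet all quotas, except with probability $2n(2n)^{-J^2/6}$.

By (9), the exceptional runs contribute $O(Z/J)$ to the expectation, as in the previous proof. Hence
$$\mathbb E\pi\le(1+O(1/J))Z^*\le(1+O(1/J))\,\mathbb E\,OPT.\qquad∎$$
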